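# Worst-Case Rates of Myopic Decode-Forward in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Motani showed that myopic decode-forward keeps a positive rate on an arbitrarily long, equally spaced line of relays. We study how far this extends to arbitrary placements of $T$ nodes in up to three dimensions. We keep their Gaussian model, with positive real gains and path loss exponent $\eta\ge2$. We fix the power and assume only that hops of length at most one connect the source to the destination. Their rate expression is optimized over the route, time sharing and the inputs. The two-hop rate is then bounded away from zero over all such networks. In contrast, in three-dimensional free space ($\eta=2$), the worst-case one-hop rate is $\Theta(T^{-1/4})$, even with arbitrary input distributions. The two-hop scheme has cooperating nodes transmit with opposite signs. With the usual in-phase Gaussian power splitting, the worst-case $k$-hop rate in free space is $\min\{1,(k^2/T)^{1/4}\}$ up to logarithmic factors. The upper bounds concern the optimized rate expression, not the capacity.

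## I. Introduction

### A. Myopic Coding and Network Size

Decode-forward was introduced by Cover and El Gamal [1] and extended to many relays in [2], [3]. In its *omniscient* form, each node decodes from all upstream nodes and cancels all downstream nodes. Ong and Motani [4], [5] introduced *$k$-hop myopic coding*, in which a node handles only nearby messages and treats the others as noise.

They found numerically that going from one hop to two gives a large gain, and that two hops come close to omniscient coding in small networks at low power. They also proved that the rate stays bounded away from zero on a growing, equally spaced line.

That proof uses the convergence of $\sum_j j^{-\eta}$. A route that winds through the plane or through space may have a divergent interference sum. Such a route also offers shortcuts, so it is not clear whether a bad placement can defeat every choice of relays. We show that it can when $k=1$ and that it cannot when $k=2$.

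### B. Related Work

The closest results are the large-network results of [4], [5]. Shepard [6] noted the logarithmic growth of free-space interference in uniform planar networks, and used minimum-energy routes with pseudo-random schedules. Our one-hop scheme uses these two ideas. Arbitrary planar placements with many flows and $\eta>2$ are treated in [7]. Saturation at high power under clustered cooperation is studied in [8]. Cancelling a signal over the air is known as interference neutralization [9].

Our upper bounds weight each hop by a power of its length, as in Gupta and Kumar [10]. The hard networks are built from Koch-type arcs of the kind used by Whitney [11] and Assouad [12]. We handle non-Gaussian inputs with Rio's central limit theorem [13]. Transport distances were earlier applied to interference by Polyanskiy and Wu [14].

### C. Contributions

Let $\gamma=(3-\eta)/(6-\eta)$. At fixed power, we prove the following worst-case orders for the optimized Ong–Motani rate, over connected networks of at most $T$ nodes in dimension $d\le3$.

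| | One-hop | Two-hop | Omniscient |
|---|---|---|---|
| $\eta>d$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\eta=d$ | $(\log T)^{-1+o(1)}$ | $\Theta(1)$ | $\Theta(1)$ |
| $2\le\eta<d=3$ | $\Theta(T^{-\gamma})$ | $\Theta(1)$ | $\Theta(1)$ |

We then consider the nonnegative Gaussian power splits evaluated in [4], [5]. In the last row of the table, they give $\Theta(T^{-\gamma})$ for every fixed view $k$. In free space, they need $k=\Omega(\sqrt T/\log^2T)$ to guarantee a constant rate. Finally, we show that with signed coefficients and low power, a view independent of $T$ guarantees any prescribed fraction below one of the worst-case omniscient rate.

## II. Channel Model and Notation

A network is a set of distinct points of $\mathbb R^d$, $d\le3$, that includes a source and a destination. It is *connected* if some sequence of nodes leads from the source to the destination in steps of length at most one.

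A *route* is any sequence $z_1,\dots,z_m$ of distinct nodes from the source to the destination. Its hop lengths $\ell_j=|z_{j+1}-z_j|$ are unrestricted. Nodes off the route are silent. Node $t$ of the route receives

$$Y_t=\sum_{i<m,\ i\ne t}|z_i-z_t|^{-\eta/2}X_i+Z_t,\qquad Z_t\sim\mathcal N(0,1),\qquad \mathbb EX_i^2\le P,$$

where $\eta\ge2$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $\eta$, $P$ and the parameter $s$ of Section IV.

**Definition 1.** The $k$-hop rate of a network is

$$R_k=\sup\ \min_{2\le t\le m} I(U_{t-k},\dots,U_{t-1};Y_t\mid U_t,\dots,U_{t+k-1},Q).\tag{1}$$

The supremum is over all routes and all distributions

$$p(q)\prod_i p(u_i|q)\,p(x_i|u_i,\dots,u_{i+k-1},q)$$

that meet the power constraints. Here $U_j=0$ for $j\notin[1,m-1]$.

This is the achievable rate of [4, Theorem 2], with the freedom to omit relays and with the standard time-sharing variable $Q$.

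For Gaussian inputs, let the $U_j$ be independent standard Gaussians, independent of $Q$, and let $X_i=\sum_{j=i}^{i+k-1}a_{ij}U_j$. The coefficients may depend on $Q$. The amplitude of $U_j$ at node $t$ is

$$F_j(t)=\sum_{i\ne t}a_{ij}|z_i-z_t|^{-\eta/2}.$$

The $t$-th term of (1) is then

$$\mathbb E\,\tfrac12\log\Big(1+\frac{S_t}{1+I_t}\Big),\qquad S_t=\sum_{j=t-k}^{t-1}F_j(t)^2,\qquad I_t=\sum_{j\notin[t-k,\,t+k-1]}F_j(t)^2.\tag{2}$$

**Definition 2.** The *in-phase rate* $R_k^+$ is (1) restricted to these Gaussian inputs with all $a_{ij}\ge0$. We write $\underline R_k(T)$ and $\underline R_k^+(T)$ for the infima of $R_k$ and $R_k^+$ over connected networks of at most $T$ nodes, where $T\ge2$.

By (2), $R_k^+$ is nondecreasing in $k$. Clearly $R_k^+\le R_k$.

If the source and the destination are within distance one, the direct link proves all the lower bounds below. Otherwise, take a route with the fewest hops among those whose hops have length at most one. Its nonconsecutive nodes are more than one apart. Keep every second node, starting from the source. If this misses the destination, replace the last kept node by the destination.

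We call the result $y_0,\dots,y_\nu$ the *skeleton*. Its nodes are pairwise more than one apart, and its steps have length at most three.

## III. Achievable Rates in Arbitrary Networks

### A. One-Hop Coding

#### 1) Scheduling

**Lemma 1.** Consider fixed coefficients $a_{ij}\ge0$ under which each node uses power at most $\Pi$. Let $K\ge1$. Suppose that every receiver $t$ has $F_j(t)\ge1$ for some $j\in[t-k,t-1]$, and that

$$\sum_{j\notin[t-k,\,t+k-1]}\min\{1,F_j(t)^2\}\le K.$$

Then $R_k^+\ge\frac p4\log\frac32$, where $p=\min\{P/\Pi,\,1/(2K)\}$.

*Proof.* Let $Q$ switch on each $U_j$ independently with probability $p$. The power constraints hold. By Markov's inequality, with probability at least $1/2$ the active terms of the displayed sum total less than one. In that event $I_t<1$. Independently, the desired variable is active with probability $p$. Now apply (2). ∎

#### 2) Route Selection

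**Lemma 2.** For every $x\ge3^\eta$, some subsequence of the skeleton is a route with all $\ell_j^\eta\le x$ such that, at every skeleton node $y$,

$$\sum_j\min\Big\{1,\frac{\ell_j^\eta}{|z_j-y|^\eta}\Big\}\le C\log x+C\cdot\begin{cases}1,&\eta>d,\\ \log T,&\eta=d,\\ (T/x)^{1-\eta/d},&\eta<d.\end{cases}$$

A term with $z_j=y$ counts as one.

*Proof.* Put $L=x^{1/\eta}$. Among subsequence routes with hops at most $L$, choose one that minimizes the energy $\sum_j\ell_j^\eta$. Its energy is at most $3^\eta T$.

Let $B$ be a set of diameter at most $\rho\le L$. The part of the route between its first and last nodes in $B$ could be replaced by a single hop. That part therefore has energy at most $\rho^\eta$, and

$$\sum_{z_j\in B}\min\{\ell_j^\eta,\rho^\eta\}\le2\rho^\eta.\tag{3}$$

For $\rho=L,L/2,\dots$, the shell $\rho/4\le|z_j-y|<\rho/2$ thus contributes at most $2\cdot4^\eta$. Only $O(\log x)$ of these shells contain nodes.

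For $i\ge0$, the shell $2^{i-1}L\le|z_j-y|<2^iL$ is covered by $C2^{id}$ sets of diameter $L$. By (3), its energy is at most $C\min\{x2^{id},T\}$. These shells together contribute at most

$$C\sum_{i\ge0}2^{-i\eta}\min\{2^{id},T/x\},$$

which gives the three cases. ∎

#### 3) Achievable Rates

On this route, take $X_j=\ell_j^{\eta/2}U_j$ and apply Lemma 1 with $\Pi=x$. For $\eta\ge d$, choose $x=3^\eta$. For $\eta<d=3$, choose $x=3^\eta T^\gamma$ and note that $(1-\gamma)(1-\eta/3)=\gamma$. This proves the following.

**Theorem 1.** In every connected network of at most $T$ nodes,

$$R_1\ge R_1^+\ge\begin{cases}c,&\eta>d,\\ c/\log T,&\eta=d,\\ c\,T^{-\gamma},&2\le\eta<d=3.\end{cases}$$

### B. Two-Hop Coding

Two nodes that send the same codeword with opposite signs form a dipole, whose far field is square summable. However, a dipole sends nothing to a receiver equidistant from its two ends. We need a route that avoids this at every hop, with a uniform margin.

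#### 1) Route Selection

We build the route backwards from the destination. Let $y_\beta$ be its current first node, called the *head*. Put $\delta=29^{-3}$.

- If $\beta=0$, stop.
- If $0<|y_0-y_\beta|\le11$, prepend $y_0$ and stop.
- Otherwise, prepend a pair $y_{i-1},y_i$ with $i<\beta$ that satisfies (4) below, and repeat.

$$7<|y_i-y_\beta|\le11,\qquad |y_{i-1}-y_\beta|\ge|y_i-y_\beta|+\delta.\tag{4}$$

To see that such a pair exists, let $e$ be the first index with $|y_e-y_\beta|\le10$. This distance exceeds $7$, so $e<\beta$. Let $f<e$ be the last index with $|y_f-y_\beta|>11$. The nodes $y_f,\dots,y_e$ lie within distance $14$ of $y_\beta$, so by volume there are at most $29^3$ of them. Along them, the distance to $y_\beta$ falls by more than one. Some step therefore satisfies (4).

The resulting route has hops of length at most $11$, and

$$|z_{t-2}-z_t|\ge|z_{t-1}-z_t|+\delta\qquad(t\ge4).\tag{5}$$

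If $z_t$ was a head, this is (4). Otherwise $z_t$ is the second node of a pair. Then $|z_{t-1}-z_t|\le3$ and $|z_{t-2}-z_{t-1}|>7$, so $|z_{t-2}-z_t|>4$.

#### 2) Encoding

Let $a=\sqrt{P/2}$. Node $i$ sends

$$X_i=a(U_i-U_{i+1}).$$

#### 3) Achievable Rates

Nodes $2$ and $3$ receive $U_1$ with amplitude at least $22^{-\eta/2}a$. For $t\ge4$, (5) gives

$$F_{t-1}(t)\ge a\big(11^{-\eta/2}-(11+\delta)^{-\eta/2}\big).$$

Thus $S_t\ge cP$ for all $t$.

Since all gains are at most one, $U_1$ contributes at most $a^2$ to $I_t$. An interfering $U_j$ with $j\ge2$ has

$$|F_j(t)|=a\,\Big||z_j-z_t|^{-\eta/2}-|z_{j-1}-z_t|^{-\eta/2}\Big|\le Ca\,|z_j-z_t|^{-\eta/2-1}.$$

This follows from the mean value theorem when $|z_j-z_t|\ge22$, and from the bound on the gains otherwise. A ball of radius $r\ge1$ contains at most $Cr^3$ skeleton nodes, and $\eta+2>3$. Hence $I_t\le CP$, and we have proved the following.

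**Theorem 2.** For $d\le3$ and $\eta\ge2$, every connected network satisfies

$$R_2\ge\frac12\log\Big(1+\frac{cP}{1+CP}\Big),$$

where $c$ and $C$ depend only on $\eta$.

### C. Omniscient Coding

With independent Gaussian inputs on a route whose hops have length at most one, omniscient decode-forward [2] achieves at least $\frac12\log(1+P)$. If all nodes are at least one apart, the first receiver on any route can decode at most this rate.

The worst-case omniscient rate is therefore exactly $\frac12\log(1+P)$. It is also the omniscient rate of every network constructed in the next section. A two-node network shows that $\underline R_k(T)\le\frac12\log(1+P)$ for all $k$ and $T$.

## IV. Limits of One-Hop Coding in Large Networks

We construct a path on which short shortcuts save at most a constant factor in energy, while long shortcuts have weak signals.

### A. Network Construction

Fix $d\in\{2,3\}$ and $1<s<d$. A *chain* is a sequence of distinct cubes of one grid in which consecutive cubes share a face. Each cube of a chain has an entry face and an exit face.

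To *refine* a cube, put $b=2u+1$ and cut the cube into $b^d$ subcubes. Label them by $\{-u,\dots,u\}^d$, with the entry face on the negative side of the first coordinate. Select a chain of subcubes as follows.

- Start at $(-u,0,\dots,0)$ and step to $(-u+1,0,\dots,0)$.
- Sweep the box $[-u+1,-2]\times[0,u-1]^{d-1}$ layer by layer.
- Step into layer $-1$, return within it to the axis by a shortest path, and step to the origin.
- Go straight to the center of the exit face.

The number $\mu$ of selected subcubes does not depend on the exit face, and $\mu\ge(u-2)u^{d-1}$. Fix $u$ large enough that $\mu\ge b^s$.

Start with a chain that sweeps an array of $n^d$ cubes from corner to corner, where $n\ge2$. Take its first entry face and its last exit face on the outer boundary. Refine all cubes $g\ge1$ times.

Only the first and last selected subcubes touch the boundary of their parent, and they do so in the interior of its entry and exit faces. Consequently, *two cubes of a refined chain that touch have equal or consecutive parents*.

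Scale so that the smallest cubes have side

$$\rho=\big\lceil(\mu/b^s)^{g/(s-1)}\big\rceil$$

and centers in $\rho\mathbb Z^d$. Join consecutive centers by segments. The lattice points $q_0,\dots,q_N$ on this self-avoiding path form a connected network, with source $q_0$ and destination $q_N$.

Put $x=\rho\mu^g$ and $L=x^{1/s}$. We call these values of $x$ *admissible*. They tend to infinity with bounded consecutive ratios. The choice of $\rho$ gives

$$\rho\mu^h\le(\rho b^h)^s\qquad(0\le h\le g),\tag{6}$$

with equality up to a constant factor at $h=g$.

**Lemma 3.** The network has the following properties.

(a) $xn^d/2\le N<xn^d$, and its diameter $D$ is at most $CLn$.

(b) For $r\ge L$, the indices of the nodes in any ball of radius $r$ are covered by $C(r/L)^d$ intervals of length $x$.

(c) $\min\{|i-j|,x\}\le C|q_i-q_j|^s$ for all $i,j$.

*Proof.* We have $N=xn^d-\rho$. Each original cube has side $\Theta(L)$ and carries a piece of the path of length at most $x$. This gives (a) and (b).

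For (c), let $r=|q_i-q_j|\ge1$. There are three cases.

- If $r<\rho$, the two nodes lie on equal or consecutive segments, so $|i-j|\le2r$.
- If $r\ge\rho b^{g-1}$, then $x\le(br)^s$ by (6).
- Otherwise, $\rho b^{h-2}\le r<\rho b^{h-1}$ for some $2\le h\le g$. The chain cubes of side $\rho b^{h-1}$ that contain the two nodes must touch, so their parents are equal or consecutive. By (6), $|i-j|\le2\rho\mu^h\le2(b^2r)^s$. ∎

Given any route in this network, let $M_t$ be the largest index $i$ such that $q_i\in\{z_1,\dots,z_t\}$. Define the weights

$$w_t=M_t-M_{t-1}\ge0,\qquad \sum_{t=2}^m w_t=N.$$

Suppose that $s\le\eta$. If $w_t>0$, then $z_t=q_{M_t}$, and Lemma 3(c) gives

$$\min\{M_t-M_j,x\}\le C|z_i-z_t|^s\le C|z_i-z_t|^\eta\qquad(i\le j<t).\tag{7}$$

### B. Arbitrary Input Distributions

For $k=1$, the inputs are independent given $Q$, and the $t$-th term of (1) is at most $I(X_{t-1};Y_t|Q)$. We show that distant interference acts like Gaussian noise, whatever the input distributions are.

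We use the following theorem of Rio [13]. Let $W$ be a finite sum of independent centered variables $\xi_j$ with finite fourth moments and total variance $\sigma^2>0$. Then $W$ can be coupled with $W'\sim\mathcal N(0,\sigma^2)$ so that

$$\mathbb E(W-W')^2\le C\sigma^{-2}\sum_j\mathbb E\xi_j^4,\tag{8}$$

where $C$ is an absolute constant.

**Lemma 4.** Consider one-hop inputs on a route whose nodes are at least one apart and whose hops have length at most $r$. Let $A^2\ge\max\{4,2P\}$. There are random variables $v_j\in[0,A^2]$ such that, for every $t$,

$$I(X_{t-1};Y_t|Q)\le\mathbb E f_t+C\Big(\frac{\log A}{A^2}+\frac{A^2}{r^\eta}\Big),$$

where

$$f_t=\frac12\log\Big(1+\frac{v_{t-1}\ell_{t-1}^{-\eta}}{1+\sigma_t^2}\Big),\qquad \sigma_t^2=\sum_{j<m:\ |z_j-z_t|>r}\frac{v_j}{|z_j-z_t|^\eta}.$$

*Proof.* Let $B_j=\mathbf 1\{|X_j|>A\}$ and $G=(Q,B_1,\dots,B_{m-1})$. The inputs remain independent given $G$. Set $v_j=(1-B_j)\operatorname{Var}(X_j|G)$. The chain rule gives

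$$I(X_{t-1};Y_t|Q)\le H(B_{t-1})+I(X_{t-1};Y_t|G).$$

Let $p=\Pr(B_{t-1}=1)\le P/A^2$. By Jensen's inequality, the values of $G$ with $B_{t-1}=1$ contribute at most $\frac p2\log(1+P/p)$. Both this quantity and $H(B_{t-1})$ are at most $CA^{-2}\log A$.

Now fix a value of $G$ with $B_{t-1}=0$. Reveal to the receiver every interfering input except those with $B_j=0$ and $|z_j-z_t|>r$. By independence, this cannot decrease the mutual information.

After centering, the remaining interference $W$ has variance $\sigma_t^2$, and its summands are bounded by $2Ar^{-\eta/2}$. Joint convexity of relative entropy and (8) give

$$D(W+Z_t\,\|\,W'+Z_t)\le\tfrac12\mathbb E(W-W')^2\le CA^2r^{-\eta}.$$

This also holds, trivially, when $\sigma_t=0$. The left side equals

$$\tfrac12\log\big(2\pi e(1+\sigma_t^2)\big)-h(W+Z_t).$$

So we have a lower bound on the entropy of the remaining output given $X_{t-1}$. The entropy of that output is at most that of a Gaussian of variance $1+\sigma_t^2+v_{t-1}\ell_{t-1}^{-\eta}$. Subtracting and averaging over $G$ proves the lemma. ∎

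### C. Upper Bounds on the Rate

**Theorem 3.** For the one-hop rate (1), with arbitrary routes, input distributions and time sharing:

(a) If $2\le\eta<d=3$, then $\underline R_1(T)\le CT^{-\gamma}$.

(b) If $\eta=d\in\{2,3\}$, then $\underline R_1(T)\le C_\varepsilon(\log T)^{-1+\varepsilon}$ for every $\varepsilon>0$.

*Proof.* We may assume that $T$ is large. Use the network of Section IV-A with $s\le\eta$. Consider any route and inputs, and let $R$ be the minimum in (1).

Choose $c_1\le1$ so small that, by (7), $\ell_{t-1}<c_1L$ implies $w_t<x$. If some hop has length at least $c_1L$, the power constraint gives $R\le CL^{-\eta}$. This will suffice in both parts. We may therefore assume that all hops are shorter, so that (7) gives

$$w_t<x,\qquad w_t\le C\ell_{t-1}^\eta,\qquad w_tf_t\le\frac{Cv_{t-1}}{1+\sigma_t^2}.\tag{9}$$

*Part (a).* Take $s=\eta$. Let $x$ be the largest admissible value with $8x^{1/\gamma}\le T$, and let $n=\lceil x^{1/(3-\eta)}\rceil$. The network has at most $T$ nodes, and $L^\eta=x\ge cT^\gamma$.

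Apply Lemma 4 with $A^2=x^{1.1}$ and $r^\eta=x^{2.1}$. Its error term is at most $C/x$.

Fix the values $v_j$ and put $V=\sum_jv_j$. If $V=0$, every $f_t$ vanishes, so assume $V>0$. Call $t$ *exceptional* if the nodes within distance $r$ of $z_t$ carry more than half of $V$.

Every other $t$ has $\sigma_t^2\ge V/(2D^\eta)$. By (9), these receivers contribute at most $CD^\eta\le Cxn^\eta$ to $\sum_tw_tf_t$.

Any two exceptional nodes are within distance $2r$ of each other. The intervals $(M_{t-1},M_t]$ are disjoint and shorter than $x$, and each nonempty one ends at the index of $z_t$. By Lemma 3(b), the exceptional weights total at most

$$Cx(r/L)^3\le Cx^{2.65}.$$

Since $f_t\le C\log x$ and $n^\eta\ge x^2$, the exceptional receivers also contribute at most $Cxn^\eta$.

Taking expectations, we obtain

$$NR\le Cxn^\eta+CN/x.$$

As $N\ge xn^3/2$, this gives $R\le Cn^{\eta-3}+C/x\le C/x$.

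*Part (b).* Fix $s\in(1,d)$. Take an admissible $x=\Theta((\log T)^{s/d})$ and $n=\lfloor(T/x)^{1/d}\rfloor$. Then $L^d=\Theta(\log T)$. Apply Lemma 4 with $A=\log T$ and $r^d=\log^3T$. Its error term is at most $C/\log T$.

Let $\lambda$ range over the powers of two in $[L\sqrt n,Ln]$. There are $J\ge c\log T$ of them. For each $\lambda$, partition space into cubes of side $\lambda$. Let $V_\lambda(t)$ be the sum of the $v_j$ over the cube containing $z_{t-1}$. Every node in that cube is within $3\lambda$ of $z_t$.

In the sum $\sum_\lambda\lambda^{-d}V_\lambda(t)$, a node farther than $r$ from $z_t$ thus contributes at most $Cv_j|z_j-z_t|^{-d}$. The other nodes together contribute at most $Cr^dA^2n^{-d/2}\le C$. Hence

$$\sum_\lambda\lambda^{-d}V_\lambda(t)\le C(1+\sigma_t^2).$$

By (9) and the inequality between arithmetic and harmonic means,

$$\sum_tw_tf_t\le\frac C{J^2}\sum_\lambda\lambda^d\sum_{t:\,v_{t-1}>0}\frac{v_{t-1}}{V_\lambda(t)}\le\frac{C(Ln)^d}{J}.$$

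The last step holds because the inner sum is at most the number of occupied cubes, which is at most $C(Ln/\lambda)^d$. Taking expectations and dividing by $N$ gives

$$R\le\frac{CL^d}{xJ}+\frac C{\log T}\le C(\log T)^{-s/d}.$$

Choosing $s$ close to $d$ completes the proof. ∎

## V. Extension to $k$-Hop Coding

### A. In-Phase Power Splitting

**Theorem 4.** Let $2\le\eta<d=3$. For all $k\ge1$ and $T\ge2$,

$$cT^{-\gamma}\le\underline R_k^+(T)\le C\min\{k,\log T\}\,(k^2/T)^\gamma.$$

If $\eta=2$, then also

$$\underline R_k^+(T)\ge\frac{c\,\min\{1,(k^2/T)^{1/4}\}}{\log^2T}.$$

The first lower bound follows from Theorem 1 and monotonicity in $k$.

*Proof of the upper bound.* If $T/k^2$ is bounded by a constant, a two-node network suffices. Otherwise, use the network of Section IV-A with $s=\eta$ and $n=\lfloor(T/k^2)^{1/(6-\eta)}\rfloor$. Let $x$ be the largest admissible value not exceeding $T/n^3$. Then $x\ge ck^2n^{3-\eta}$.

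Consider an in-phase scheme of rate $R$. Put

$$v_j=\Big(\sum_ia_{ij}\Big)^2\le k\sum_ia_{ij}^2,\qquad V=\sum_jv_j,\qquad \Lambda=\min\{k,1+\log x\}.$$

Set $M_t=N$ for $t>m$. Let $\tilde M$ be any nondecreasing integer sequence such that

$$\tilde M_t-\tilde M_j\le\min\{M_t-M_j,x\}\qquad(0<t-j\le k),$$

and let $\tilde w_t$ be its increments. By (7),

$$\sum_t\tilde w_tS_t\le C\sum_jv_j\sum_{\substack{j<t\le j+k\\ \tilde w_t>0}}\frac{\tilde w_t}{\tilde M_t-\tilde M_j}.\tag{10}$$

Each inner sum is at most $\Lambda$. Indeed, it has at most $k$ terms, each at most one, and it is also at most $\sum_{i=1}^x1/i$.

*Case 1: $M_{u+k}-M_u\ge x$ for some $u$.* Let $\tilde M$ be $M$ clipped to $[M_u,M_u+x]$. Its increments sum to $x$ and vanish outside $(u,u+k]$. Only the indices $j\in[u+1-k,u+k-1]$ occur in (10). These variables are sent by fewer than $3k$ nodes, so their $v_j$ have total expectation at most $3k^2P$.

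Since $R\le\frac12\mathbb ES_t$ for every receiver, we get $xR\le C\Lambda k^2$. Thus $R\le C\Lambda n^{\eta-3}$.

*Case 2: $M_{u+k}-M_u<x$ for all $u$.* Taking $\tilde M=M$ gives $\sum_tw_tS_t\le C\Lambda V$. Fix a value of $Q$ with $V>0$. Call $t$ exceptional if the indices in $[t-k,t+k-1]$ carry more than half of $V$.

Because the coefficients are nonnegative, every other $t$ has $I_t\ge V/(2D^\eta)$. These receivers contribute at most $C\Lambda D^\eta$ to the weighted sum of the rates in (2).

The exceptional receivers lie among $2k$ consecutive indices, so their weights total less than $2x$. Also $S_t\le V$ and $\mathbb EV\le kPT$. Averaging over $Q$ gives

$$NR\le C\Lambda xn^\eta+x\log(1+kPT).$$

Thus $R\le C\Lambda n^{\eta-3}+Cn^{-3}\log T$.

If $k<\log T$, then $n^\eta\ge c\log T$. So in both cases $R\le C\min\{k,\log T\}\,n^{\eta-3}$, which is the claimed bound. ∎

*Proof of the lower bound for $\eta=2$.* By monotonicity, we may assume $k^2\le T$. Put $\theta=(k^2/T)^{1/4}$ and take the route of Lemma 2 with $x=9k^2/\theta$. The sum in that lemma is at most $C\theta^{-1}\log T$.

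Consider a hop of length $\ell$ from $y_\alpha$ to $y_\beta$. Then $\beta-\alpha\ge\ell/3$. Let $g$ be the largest power of two not exceeding $\max\{1,\min\{k,\ell/6\}\}$. We modify the hop as follows.

- Insert $y_{\alpha+1},\dots,y_{\alpha+2g-2}$ into the route. These nodes precede $y_\beta$ in the skeleton and lie within $\ell$ of $y_\alpha$.
- Split $y_\alpha,\dots,y_{\alpha+2g-2}$ into consecutive groups of sizes $1,2,4,\dots,g$.
- Let each group send only $U_j$, where $j$ is the route index of its last node.
- Give each node of the last group amplitude $2\ell/g$. Give each node of an earlier group amplitude $9$.

A group of size $u<g$ is within $9u$ of every node of the next group. The last group is within $2\ell$ of $y_\beta$. All groups have size at most $k$. Hence the coefficients are allowed, and every receiver gets a variable in its decoding window with amplitude at least one.

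Since $2\ell/g\le4\max\{\ell/k,6\}$, each node uses power at most $C/\theta$.

Each group has total amplitude at most $2\ell$ and lies within $\ell$ of $y_\alpha$. Its amplitude $F$ at any other node $y$ therefore satisfies

$$\min\{1,F^2\}\le16\min\{1,\ell^2/|y-y_\alpha|^2\}.$$

Each original hop gives at most $1+\log_2k$ groups. Lemma 1 applies with $\Pi=C/\theta$ and $K=C\theta^{-1}\log^2T$, and gives the bound. ∎

### B. Signed Coefficients at Low Power

Let $k\ge3$. Take a route with the fewest hops among those whose hops have length at most one. Nonconsecutive nodes are more than one apart, so a ball of radius $r\ge1$ contains at most $Cr^3$ route nodes.

Let $a^2=P(k-2)/(k-1)$. Node $j$ sends $U_j$ with coefficient $a$. If $j\ge k-1$, each of its $k-2$ predecessors sends $U_j$ with coefficient $-a/(k-2)$. The power constraints hold.

The negative copies of $U_{t-1}$ come from nodes at distance greater than one from $z_t$. The $i$-th nearest of them is at distance at least $ci^{1/3}$. Hence $F_{t-1}(t)\ge a(1-Ck^{-1/3})$.

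No interfering variable is sent by node $t-1$ or node $t+1$, so each has $|F_j(t)|\le2a$. At most $Ck^3$ of them have $j<k-1$ or $|z_j-z_t|<2k$. For each of the others, the coefficients sum to zero, and the mean value theorem gives $|F_j(t)|\le Cak|z_j-z_t|^{-2}$. Summing the squares gives $I_t\le Ck^3P$. This proves the following.

**Theorem 5.** For $d\le3$, $\eta\ge2$ and $k\ge3$, every connected network satisfies

$$R_k\ge\frac12\log\Big(1+\frac{(1-Ck^{-1/3})^+P}{1+Ck^3P}\Big),$$

where $C$ depends only on $\eta$. In particular,

$$\liminf_{P\to0}\ \inf_T\ \frac{\underline R_k(T)}{\frac12\log(1+P)}\ge1-Ck^{-1/3}.$$

## VI. Conclusion

The large-network guarantee of Ong and Motani extends from equally spaced lines to all connected networks in up to three dimensions. When $\eta\le d$, two is the smallest view for which their rate expression gives such a guarantee. In three-dimensional free space, the step from one hop to two improves the worst-case rate by a factor of order $T^{1/4}$. This gain comes from cancelling the far field. In-phase cooperation over any fixed view improves the worst case by only a constant factor.

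The signed schemes rely on the phase-free gains of the model in [4]. The upper bounds do not cover codes outside (1), such as those that split a message over several routes. The exact one-hop order for $\eta=d$ remains open, as do the logarithmic factors in Theorem 4 and its sharp dependence on $k$ for $2<\eta<3$.
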